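# Asymptotically minimax selection of the degree in the normal growth curve model under a large-(p, q, n) framework

Claude

*Autonomous unpublished manuscript*

**Abstract**

The AIC is known to select the degree of a growth curve model consistently when the number $q$ of groups grows with the sample size $n$, under conditions on $q/n$ and on the noncentrality. This paper determines the best that any selection rule can do. We assume $p$-variate normal errors with an unrestricted covariance matrix and $k$ nested candidate models, with $q$, $n-q$ and $n-p$ growing faster than $(\log k)^2$. We obtain a necessary and sufficient condition for the existence of a uniformly consistent rule, and show that a rule based on increments of Pillai's trace is asymptotically minimax. It remains available when $p+q>n$, where the AIC is not defined. For fixed $k$ and $q/n\to d\in(0,1)$, uniform consistency is possible for sufficiently strong signals if and only if $(n-p)/\sqrt n\to\infty$. If $p/n\to c$, $q/n\to d>0$, $c+d<1$ and $k=o(n)$, the best rule based on likelihood ratios has efficiency only $(1-c-d)/\{(1-c)(1-d)\}$. Finally, for fixed $k$, $c<1$, $0<d<1$ and a noncentrality of order $n$, we find the optimal exponential rate of the probability of overspecification. Likelihood ratio rules miss this rate when $0<c<1-d$.

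*AMS subject classification:* primary 62H12; secondary 62H15, 62C20

*Key Words and Phrases:* AIC, Consistency property, Growth curve model, Large-$(p,q,n)$ framework, Minimax selection, Pillai's trace.

## 1 Introduction

We consider the growth curve model of Potthoff and Roy [14],
$$\mathbf Y=\mathbf A\boldsymbol\Theta\mathbf X+\boldsymbol{\mathcal E}. \tag{1.1}$$
Here $\mathbf Y$ is $n\times p$, the known matrix $\mathbf A$ is $n\times q$ of rank $q<n$, and the known matrix $\mathbf X$ is $k\times p$ of rank $k\ge2$. The rows of $\boldsymbol{\mathcal E}$ are independent $N_p(\mathbf 0,\boldsymbol\Sigma)$ vectors, and $\boldsymbol\Sigma$ is an unknown positive definite matrix. With $\mathbf X_j$ denoting the first $j$ rows of $\mathbf X$, the candidate models are
$$M_j:\ \mathbf Y=\mathbf A\boldsymbol\Theta_j\mathbf X_j+\boldsymbol{\mathcal E},\qquad j=1,\dots,k .$$
For polynomial growth curves, $M_j$ is the model of degree $j-1$. Let $M_{j_0}$ be the smallest true model. For $j_0\ge2$, the strength of the signal is
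$$\lambda=\min_{\boldsymbol\Theta_{j_0-1}}\big\|(\mathbf A\boldsymbol\Theta\mathbf X-\mathbf A\boldsymbol\Theta_{j_0-1}\mathbf X_{j_0-1})\boldsymbol\Sigma^{-1/2}\big\|_F^2 . \tag{1.2}$$
This is the trace of the noncentrality matrix $\boldsymbol\Omega_{j_0-1}$ of Enomoto, Sakurai and Fujikoshi [5].

The AIC (Akaike [1]) minimizes $n\log|\hat{\boldsymbol\Sigma}_j|+2qj$, where $\hat{\boldsymbol\Sigma}_j$ is the MLE under $M_j$. Its bias was corrected for large $n$ by Satoh, Kobayashi and Fujikoshi [15], and for large $(p,n)$ by Fujikoshi, Enomoto and Sakurai [7]. In [5] the AIC and a modification, MAIC, were shown to be consistent for fixed $p$ and $q/n\to d$. When $d>0$, the conditions there require $\lambda/n$ to exceed a positive constant, and the AIC also needs $d$ to be below about $0.797$. Other criteria were treated in [6]. For related results in multivariate regression, see Yanagihara, Wakaki and Fujikoshi [19] and Bai, Choi, Fujikoshi and Hu [3]. The framework
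$$p/n\to c\in[0,1),\qquad q/n\to d\in[0,1) \tag{1.3}$$
was proposed for future study in [5]. It includes the region $c+d>1$, where the MLE does not exist.

These works examine given criteria. Our purpose is to find when the degree can be determined by any method, and whether the likelihood ratios are the right statistics for doing so. Put
$$N_j=n-p+j,\qquad \rho_j(\lambda)=N_j\sqrt{\frac{n-q}{2qn}}\;\frac{\lambda}{n+\lambda},\qquad h=\min(q,\,n-q,\,n-p), \tag{1.4}$$
and define the sets of parameters
$$\mathcal P(r)=\{j_0=1\ \text{or}\ \rho_{j_0}(\lambda)\ge r\},\qquad \mathcal Q(l)=\{j_0=1\ \text{or}\ \lambda\ge l\}.$$
A rule $\hat\jmath$, possibly randomized, is *uniformly consistent* on a set if the infimum of $P(\hat\jmath=j_0)$ over that set tends to 1. The results are as follows.

1. Let $(\log k)^2=o(h)$ and $0<r<\rho_2(\infty)$. A uniformly consistent rule on $\mathcal P(r)$ exists if and only if $r-\sqrt{2\log k}\to\infty$. If $k\to\infty$, the best guaranteed probability of correct selection is $\Phi(r-\sqrt{2\log k})+o(1)$. A simple trace criterion attains these limits (Sections 3 and 4).
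2. Let $k$ be fixed and $q/n\to d\in(0,1)$. The boundary for consistent selection lies at $n-p\asymp\sqrt n$, far beyond $p+q=n$. If $n-p\le M\sqrt n$ for a constant $M$, no signal is strong enough (Corollary 4.2).
3. Under (1.3) with $d>0$, $c+d<1$ and $k=o(n)$, the best rule based on likelihood ratios has efficiency $1-cd/\{(1-c)(1-d)\}$. So, when $c>0$, no nonrandom penalty makes the AIC asymptotically minimax (Section 5).
4. Under (1.3) with $d>0$ and fixed $k$, we find the best exponential rate of overspecification on $\mathcal Q(n\delta)$. Likelihood ratio rules have a strictly smaller rate when $0<c<1-d$ (Section 6).

Several ingredients are classical. Choosing a degree by testing downwards was studied by Anderson [2]. Apart from an ancillary centering term, our statistic is the locally best invariant statistic of Giri [8] and Kariya [10], whose local optimality concerns $\lambda\to0$ with $(p,q,n)$ fixed. The local power of the $F$-test with many restrictions and covariates was obtained by Steinberger [16]. Our lower bound uses the Hunt–Stein idea [12], together with Gaussian priors as in Ingster and Suslina [9], where the threshold $\sqrt{2\log k}$ appears for Gaussian sequences. To our knowledge, the four results above are new.

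## 2 Preliminaries

This section collects a canonical form and some facts on the beta distribution. Let $\mathbf P_{\mathbf A}$ be the orthogonal projection onto the column space $\mathcal R[\mathbf A]$, and put
$$\nu=n-q,\qquad d_n=q/n,\qquad \sigma^2=2d_n(1-d_n)/n .$$
We write $\Phi$ for the standard normal distribution function, $z_\gamma=\Phi^{-1}(1-\gamma)$, and $\|\cdot\|$ for the Euclidean or operator norm. Note that $z_\gamma\le\{2\log(1/\gamma)\}^{1/2}$ and $nd_n(1-d_n)\ge\min(q,\nu)/2$. Limits are taken along arbitrary sequences of designs and parameters, so the resulting statements are uniform.

Choose a nonsingular $p\times p$ matrix $\mathbf C$ such that $\mathbf X\mathbf C=(\mathbf T,\mathbf O)$ with $\mathbf T$ lower triangular and nonsingular. For polynomial curves, the columns of $\mathbf C$ may be the orthogonal polynomials. Write $\mathbf Y\mathbf C=(y_1,\dots,y_p)$.

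**Lemma 2.1.** *We have $\mathbf Y\mathbf C=(\tilde y_1,\dots,\tilde y_p)\boldsymbol\Psi$, where $\boldsymbol\Psi$ is lower triangular with positive diagonal and the $\tilde y_l\sim N_n(\mu_l,\mathbf I)$ are independent. Here $\mu_l\in\mathcal R[\mathbf A]$, $\mu_l=0$ for $l>j_0$, and $\|\mu_{j_0}\|^2=\lambda$ if $j_0\ge2$. Every such $\boldsymbol\Psi$ and every $\mu_1,\dots,\mu_k\in\mathcal R[\mathbf A]$ arise from some $(\boldsymbol\Theta,\boldsymbol\Sigma)$.*

*Proof.* Factor $\mathbf C'\boldsymbol\Sigma\mathbf C=\boldsymbol\Psi'\boldsymbol\Psi$. Right multiplication by $\mathbf C\boldsymbol\Psi^{-1}$ standardizes the errors. By triangularity, it maps the mean space of $M_j$ onto the matrices whose first $j$ columns lie in $\mathcal R[\mathbf A]$ and whose other columns vanish. It also turns the norm in (1.2) into the Frobenius norm. □

Let $\mathbf Y_{(j)}=(y_{j+1},\dots,y_p)$, and put
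$$\mathbf B_{(j)}=\mathbf Y_{(j)}'\mathbf P_{\mathbf A}\mathbf Y_{(j)},\qquad \mathbf W_{(j)}=\mathbf Y_{(j)}'(\mathbf I-\mathbf P_{\mathbf A})\mathbf Y_{(j)} .$$
Let $\boldsymbol\Pi_j$ be the projection onto $\mathcal R[\mathbf Y_{(j)}]^\perp$, which has rank $N_j$ when $p\le n$. The space $\mathcal R[\mathbf Y_{(j)}]$ is spanned by $\tilde y_{j+1},\dots,\tilde y_p$. Hence $\boldsymbol\Pi_j$ is independent of $\tilde y_j$, and it is uniformly distributed for $j\ge j_0$.

**Lemma 2.2.** *Let $t\sim\mathrm{Beta}(q/2,\nu/2)$, with upper $\gamma$ point $t(\gamma)$, and let*
$$K(x)=d_n\log\frac{d_n}{x}+(1-d_n)\log\frac{1-d_n}{1-x}.$$

(i) *For $s>0$, $P(|t-d_n|>\sigma\sqrt{2s}+4s/n)\le2e^{-s}$.*

(ii) *If $q,\nu\ge h\to\infty$, $\gamma\le1/2$ and $(\log\gamma)^2=o(h)$, then $t(\gamma)=d_n+\sigma\{z_\gamma+o(1)\}$.*

(iii) *If $d_n\to d\in(0,1)$ and $x\in(d,1)$ is fixed, then $\log P(t>x)=-nK(x)/2+o(n)$.*

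*Proof.* Chernoff's inequality for $(1-x)\chi^2_q-x\chi^2_\nu$ gives the well-known bound $P(t\ge x)\le e^{-nK(x)/2}$ for $x>d_n$, and likewise for the lower tail. Since $K'(x)=(x-d_n)/\{x(1-x)\}$,
$$K(x)\ge\frac{(x-d_n)^2}{2\{d_n(1-d_n)+|x-d_n|\}},$$
and (i) follows. The density of $t$ is
$$g(x)=g(d_n)\,\frac{d_n(1-d_n)}{x(1-x)}\,e^{-nK(x)/2},$$
and Stirling's formula gives $\sigma g(d_n)\to(2\pi)^{-1/2}$ when $q,\nu\to\infty$. Integration over $[x,x+1/n]$ gives the lower bound needed for (iii).

For $z=o(h^{1/4})$ we have $nK(d_n+\sigma z)/2=z^2/2+O(|z|^3/\sqrt h)$. Thus $(t-d_n)/\sigma$ is asymptotically standard normal, which proves (ii) for bounded $z_\gamma$. If also $z\to\infty$, the Chernoff bound and integration of the standardized density over $[z,z+1/z]$ give
$$\log P(t>d_n+\sigma z)=-z^2/2+o(z).$$
When $z_\gamma\to\infty$, apply this at $z=z_\gamma\pm\varepsilon$ and compare with $\log\gamma=-z_\gamma^2/2+o(z_\gamma)$. □

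## 3 A trace criterion and its selection probabilities

In this section we define the criterion and evaluate its probabilities of error. For $p\le n$, put
$$v_j=\boldsymbol\Pi_jy_j,\qquad t_j=\frac{v_j'\mathbf P_{\mathbf A}v_j}{v_j'v_j}.$$
Thus $y_j$ is regressed on the higher-order components *without* the group effects, and the residual is then subjected to an analysis of variance. Since $\boldsymbol\Pi_j-\boldsymbol\Pi_{j-1}$ is the projection onto $v_j$,
$$t_j=\mathrm{PT}_{j-1}-\mathrm{PT}_j,\qquad \mathrm{PT}_j=\operatorname{tr}\mathbf B_{(j)}(\mathbf W_{(j)}+\mathbf B_{(j)})^{-1}.$$
Here $\mathrm{PT}_j$ is Pillai's trace. In [5] it enters only through a bounded term in the bias correction of MAIC. Kariya's statistic [10] is $N_jt_j-\operatorname{tr}\mathbf P_{\mathbf A}\boldsymbol\Pi_j$.

Given a level $\alpha$, let $\gamma=\alpha/(k-1)$. The *trace criterion* selects
$$\hat\jmath_{\mathrm T}=\max\big[\{1\}\cup\{2\le j\le k:\ t_j>t(\gamma)\}\big].$$
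We use the following assumptions.

**B1** (The asymptotic framework): $h\to\infty$.

**B2** (The level): $0<\alpha\le1$, $\gamma\le1/2$ and $(\log\gamma)^2=o(h)$.

**B3** (The noncentrality): $0<r<\rho_2(\infty)$.

Assumption B3 ensures that every degree occurs in $\mathcal P(r)$. We write $\pi(\hat\jmath;r)=\inf_{\mathcal P(r)}P(\hat\jmath=j_0)$.

**Lemma 3.1.** *Let $y\sim N_n(\mu,\mathbf I)$ with $\mu\in\mathcal R[\mathbf A]$ and $\|\mu\|^2=\lambda$. Let $\boldsymbol\Pi$ be an independent, uniformly distributed projection of rank $N\le n$. Put*
$$t=\frac{y'\boldsymbol\Pi\mathbf P_{\mathbf A}\boldsymbol\Pi y}{y'\boldsymbol\Pi y},\qquad \eta=\frac{\lambda}{n+\lambda},\qquad \rho=N\eta\sqrt{\frac{\nu}{2qn}} .$$
*If $q,\nu,N\ge h\to\infty$, $\gamma\le1/2$ and $(\log\gamma)^2=o(h)$, then, uniformly in $\lambda\ge0$,*
$$P(t>t(\gamma))=\Phi(\rho-z_\gamma)+o(1).$$

*Proof.* Let $\hat y=y/\|y\|$, $R=\hat y'\mathbf P_{\mathbf A}\hat y$ and $a=N/n$. By rotation invariance,
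$$\boldsymbol\Pi y/\|\boldsymbol\Pi y\|=\sqrt b\,\hat y+\sqrt{1-b}\,w .$$
Here $b\sim\mathrm{Beta}(N/2,(n-N)/2)$ is independent of $(y,w)$, with $b=1$ if $N=n$. Given $y$, the vector $w$ is uniform on the unit sphere of $\hat y^\perp$. We have $\mathrm E(b/a)=1$ and $\operatorname{Var}(b/a)\le2/N$.

Take an orthonormal basis of $\hat y^\perp$ that begins with $(\mathbf P_{\mathbf A}\hat y-R\hat y)/\sqrt{R(1-R)}$ and continues with $q-1$ vectors of $\mathcal R[\mathbf A]$. The coordinates $(w_1,\dots,w_{n-1})$ of $w$ are uniform on the sphere and independent of $(y,b)$. Moreover,
$$\hat y'\mathbf P_{\mathbf A}w=\sqrt{R(1-R)}\,w_1,\qquad w'\mathbf P_{\mathbf A}w=(1-R)w_1^2+w_2^2+\dots+w_q^2 .$$
Put $R_0=(q+\lambda)/(n+\lambda)=d_n+(1-d_n)\eta$. Expanding $t$, we obtain
$$\frac{t-d_n}{\sigma}=\frac ba\rho+bG_1+\sqrt{2b(1-b)\hat\kappa}\,G_2+(1-b)G_3, \tag{3.1}$$
where
$$G_1=\frac{R-R_0}{\sigma},\quad G_2=\sqrt n\,w_1,\quad G_3=\frac{w'\mathbf P_{\mathbf A}w-d_n}{\sigma},\quad \hat\kappa=\frac{R(1-R)}{d_n(1-d_n)} .$$
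Write $(w_i)$ as a normalized standard normal vector, and note that $n\sigma\ge\sqrt h$. It follows that $(G_2,G_3)$ converges to a standard bivariate normal vector and is asymptotically independent of $y$.

Next, $R=S_1/(S_1+S_2)$ with independent $S_1\sim\chi_q^2(\lambda)$ and $S_2\sim\chi^2_\nu$. Hence
$$R-R_0=\frac{(1-R_0)(S_1-q-\lambda)-R_0(S_2-\nu)}{S_1+S_2}. \tag{3.2}$$
The denominator is $(n+\lambda)\{1+o_p(1)\}$. The numerator has mean zero and variance
$$(1-R_0)^2(2q+4\lambda)+2R_0^2\nu\le4(n+\lambda)R_0(1-R_0).$$
Let $\kappa=R_0(1-R_0)/\{d_n(1-d_n)\}=(1+\eta\nu/q)(1-\eta)$. Then
$$G_1=O_p(\sqrt\kappa),\qquad \hat\kappa=\kappa+O_p(\sqrt{\kappa/h}),\qquad a|\kappa-1|\le\frac{a\eta n}{q}\le\frac{2\rho}{\sqrt h}. \tag{3.3}$$
By (3.1) and (3.3), $(t-d_n)/\sigma=\rho+O_p(1+\rho/\sqrt h)$. Since $z_\gamma=o(h^{1/4})$, Lemma 2.2(ii) shows that both sides of the assertion tend to 1 along sequences with $\rho>h^{1/4}$.

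Now let $\rho\le h^{1/4}$, so that $(b/a)\rho=\rho+o_p(1)$. Passing to a subsequence, we may assume that $a\to a_0$.

If $a_0=0$, then $a\kappa\to0$ by (3.3), and (3.1) equals $\rho+G_3+o_p(1)$.

If $a_0>0$, then $\eta n/q\to0$, so $\lambda=o(q)$ and $\hat\kappa\to1$ in probability. The variance of the numerator of (3.2) is asymptotic to $2nd_n(1-d_n)$, and the central limit theorem gives $G_1\to N(0,1)$. The last three terms of (3.1) then have a centered normal limit with variance $a_0^2+2a_0(1-a_0)+(1-a_0)^2=1$.

In both cases $(t-d_n)/\sigma-\rho\to N(0,1)$, and Lemma 2.2(ii) completes the proof. □

**Theorem 3.1.** *For $p\le n$ and all parameter values, $P(\hat\jmath_{\mathrm T}>j_0)\le\alpha$. Under B1 and B2, uniformly over the parameters with $j_0\ge2$,*
$$P(\hat\jmath_{\mathrm T}\ge j_0)\ge\Phi(\rho_{j_0}(\lambda)-z_\gamma)+o(1).$$
*Consequently, $\pi(\hat\jmath_{\mathrm T};r)\ge\Phi(r-z_\gamma)-\alpha+o(1)$.*

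*Proof.* The vector $v_j$ is a positive multiple of $\boldsymbol\Pi_j\tilde y_j$. For $j>j_0$ its direction is uniform in $\mathbb R^n$, so $t_j\sim\mathrm{Beta}(q/2,\nu/2)$ exactly. A union bound gives the first claim. For the second, $t_{j_0}>t(\gamma)$ implies $\hat\jmath_{\mathrm T}\ge j_0$, and Lemma 3.1 applies to $t_{j_0}$. □

## 4 Optimality of the trace criterion

In this section we bound the performance of all rules. The only requirement is control of overspecification at $\boldsymbol\Theta=\mathbf O$:
$$\sup_{\boldsymbol\Sigma}P_{\mathbf O,\boldsymbol\Sigma}(\hat\jmath>1)\le\alpha. \tag{4.1}$$
For $\alpha=1$ this is no restriction.

**Theorem 4.1.** *Under B1, B2 and B3, every sequence of rules satisfying (4.1) has*
$$\pi(\hat\jmath;r)\le\Phi(r-z_\gamma)+o(1).$$
*In particular, if $\alpha\to0$, the trace criterion is asymptotically minimax among these rules, simultaneously for all $r$ satisfying B3.*

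The proof uses the following auxiliary experiment. Fix $\tau_2,\dots,\tau_k>0$. Under $\mathbb Q_1$, let $\mathbf Y^\circ$ be an $n\times p$ matrix of independent standard normal variables. Under $\mathbb Q_j$, $j\ge2$, replace its $j$th column by an independent vector with distribution
$$N_n\big(0,\ (\mathbf I+\tau_j\mathbf P_{\mathbf A})/(1+\tau_jd_n)\big).$$
Only the matrix $\mathbf V=(v_1,\dots,v_p)$ of successive residuals of $\mathbf Y^\circ$, formed as in Section 3, is observed.

**Lemma 4.1.** *Let $p\le n$ and $\varepsilon>0$. For every rule $\hat\jmath$ there is a randomized rule $j^*$ based on $\mathbf V$ such that, for all $j\ge2$ and $l>0$,*
$$\mathbb Q_1(j^*>1)\le\sup_{\boldsymbol\Sigma}P_{\mathbf O,\boldsymbol\Sigma}(\hat\jmath>1)+\varepsilon,$$
$$\mathbb Q_j(j^*=j)\ge P(\tau_j\chi_q^2\ge l)\inf_{j_0=j,\ \lambda\ge l}P(\hat\jmath=j)-\varepsilon .$$

*Proof.* Let $\mathbf U_1$ be unit lower triangular, with independent standard normal entries below the diagonal, and independent of $\mathbf Y^\circ$. Put $\mathbf U=\mathbf S\mathbf U_1\mathbf S^{-1}$, where $\mathbf S=\operatorname{diag}(s,s^2,\dots,s^p)$.

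Under $\mathbb Q_j$, the $j$th column of $\mathbf Y^\circ$ is a constant multiple of a $N_n(\mu_j,\mathbf I)$ vector with $\mu_j\sim N_n(0,\tau_j\mathbf P_{\mathbf A})$. By Lemma 2.1, the law of $\mathbf Y^\circ\mathbf U$ is therefore a mixture of laws of $\mathbf Y\mathbf C$ with $j_0=j$ and $\lambda\sim\tau_j\chi_q^2$. Under $\mathbb Q_1$ it is a mixture with $\boldsymbol\Theta=\mathbf O$.

For a fixed unit lower triangular matrix $\mathbf U_0$,
$$\mathbf U_0\mathbf U=\mathbf S(\mathbf S^{-1}\mathbf U_0\mathbf S)\mathbf U_1\mathbf S^{-1},\qquad \mathbf S^{-1}\mathbf U_0\mathbf S\to\mathbf I\quad(s\to\infty).$$
Left multiplication by $\mathbf S^{-1}\mathbf U_0\mathbf S$ acts on the normal entries of $\mathbf U_1$ as an affine map tending to the identity. So the total variation distance between the laws of $\mathbf U_0\mathbf U$ and $\mathbf U$ tends to 0.

Gram–Schmidt orthogonalization gives $\mathbf Y^\circ=\mathbf V\mathbf U_0$, where $\mathbf U_0$ is a unit lower triangular function of $\mathbf Y^\circ$. By dominated convergence, for large $s$ the laws of $\mathbf Y^\circ\mathbf U$ and $\mathbf V\mathbf U$ are within $\varepsilon$ in total variation under each of $\mathbb Q_1,\dots,\mathbb Q_k$. Take $j^*=\hat\jmath(\mathbf V\mathbf U\mathbf C^{-1})$. □

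We next compute $L_j=d\mathbb Q_j/d\mathbb Q_1$ on $\mathbf V$. For $l\ne j$, the conditional law of $v_l$ given $v_{l+1},\dots,v_p$ is $N_n(0,\boldsymbol\Pi_l)$ under both measures. Hence only $v_j$ contributes. Let the columns of $\mathbf O_j$ be an orthonormal basis of $\mathcal R[\boldsymbol\Pi_j]$, and put
$$\mathbf D_j=\mathbf O_j'\mathbf P_{\mathbf A}\mathbf O_j,\qquad \boldsymbol\Delta=\frac{\tau_j}{1+\tau_jd_n}(\mathbf D_j-d_n\mathbf I).$$
The conditional covariance matrix of $\mathbf O_j'v_j$ is $\mathbf I+\boldsymbol\Delta$ under $\mathbb Q_j$ and $\mathbf I$ under $\mathbb Q_1$. So, under $\mathbb Q_j$,
$$\log L_j=\tfrac12\{g'\boldsymbol\Delta g-\log|\mathbf I+\boldsymbol\Delta|\}, \tag{4.2}$$
where $g\sim N_{N_j}(0,\mathbf I)$ is independent of $\boldsymbol\Delta$.

**Lemma 4.2.** *Assume B1, and let $\rho=\rho_j(q\tau_j)=o(h^{1/4})$. Then $(\log L_j-\rho^2/2)/\rho\to N(0,1)$ under $\mathbb Q_j$.*

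*Proof.* Write $N=N_j$, $\mathbf H=\mathbf D_j-d_n\mathbf I$ and $m^2=d_n(1-d_n)N^2/n$. We first show that
$$\|\mathbf H\|=O_p(m/\sqrt h),\qquad \|\mathbf H\|_F=m\{1+O_p(h^{-1/2})\}. \tag{4.3}$$
Only the eigenvalues matter. So we may take $\mathbf H$ to be the leading $N\times N$ block of $\boldsymbol\Gamma'\mathbf P_{\mathbf A}\boldsymbol\Gamma-d_n\mathbf I$, with $\boldsymbol\Gamma$ uniform on $SO(n)$.

For a unit vector $x$, we have $x'\mathbf Hx+d_n\sim\mathrm{Beta}(q/2,\nu/2)$. There is a set of at most $9^N$ unit vectors over which $\|\mathbf H\|\le2\max|x'\mathbf Hx|$ (Vershynin [17, Chapter 4]). Lemma 2.2(i) with $s=3N$ gives $\|\mathbf H\|=O_p(\sigma\sqrt N+N/n)$. This proves the first part of (4.3).

The representation used in Lemma 3.1 gives
$$\mathrm EH_{11}^2=\frac{2d_n(1-d_n)}{n+2},\qquad \mathrm EH_{12}^2=\frac{nd_n(1-d_n)}{(n+2)(n-1)} .$$
Hence $\mathrm E\|\mathbf H\|_F^2=m^2\{1+O(1/N)\}$. To bound the variance we use the Poincaré inequality on $SO(n)$: for Lipschitz $\varphi$,
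$$\operatorname{Var}\varphi\le(C/n)\,\mathrm E\|\nabla\varphi\|^2,$$
with the Frobenius metric and an absolute constant $C$ (Meckes [13, Chapter 5]).

Take $\varphi=\|\mathbf H\|_F$, and let $\mathbf J$ be the upper right $N\times(n-N)$ block of $\boldsymbol\Gamma'\mathbf P_{\mathbf A}\boldsymbol\Gamma$. For skew-symmetric $\mathbf Z$, the derivative of $\varphi^2/2$ along $\boldsymbol\Gamma e^{\theta\mathbf Z}$ at $\theta=0$ is $2\operatorname{tr}(\mathbf H\mathbf J\mathbf Z_{21})$. Thus $\|\nabla\varphi\|^2\le2\|\mathbf J\|^2$. Since $\boldsymbol\Gamma'\mathbf P_{\mathbf A}\boldsymbol\Gamma$ is idempotent,
$$\mathbf J\mathbf J'=d_n(1-d_n)\mathbf I+(1-2d_n)\mathbf H-\mathbf H^2,$$
so $\|\mathbf J\|^2\le d_n(1-d_n)+\varphi$. Therefore
$$\operatorname{Var}\varphi=O(m^2/N^2+m/n)=O(m^2h^{-3/2}),$$
and (4.3) is proved.

By (1.4), $m\tau_j/(1+\tau_jd_n)=\sqrt2\rho$. So
$$\|\boldsymbol\Delta\|_F^2=2\rho^2\{1+O_p(h^{-1/2})\},\qquad \|\boldsymbol\Delta\|=O_p(\rho/\sqrt h).$$
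Lyapunov's theorem, applied conditionally on $\boldsymbol\Delta$, gives $(g'\boldsymbol\Delta g-\operatorname{tr}\boldsymbol\Delta)/(2\rho)\to N(0,1)$. The remaining part of (4.2) is
$$\tfrac12\{\operatorname{tr}\boldsymbol\Delta-\log|\mathbf I+\boldsymbol\Delta|\}=\tfrac14\|\boldsymbol\Delta\|_F^2\{1+O_p(\rho/\sqrt h)\}=\tfrac12\rho^2+o_p(\rho).\qquad\square$$

*Proof of Theorem 4.1.* The claim is trivial along subsequences with $r-z_\gamma\to\infty$. So we may assume that $r-z_\gamma$ is bounded above, and then $r=o(h^{1/4})$.

By B3 there are $l_j$ with $\rho_j(l_j)=r$. Put $\tau_j=l_j(1+q^{-1/3})/q$. Uniformly in $j$,
$$P(\tau_j\chi^2_q\ge l_j)\to1,\qquad r\le\rho_j(q\tau_j)\le r(1+q^{-1/3})=r+o(1).$$
Apply Lemma 4.1 with $\varepsilon=e^{-z_\gamma^2/2}/n$. By (4.1), some $j\ge2$ satisfies $\mathbb Q_1(j^*=j)\le\gamma+\varepsilon$. For this $j$, let $\rho=\rho_j(q\tau_j)$ and $\xi=\exp(\rho z_\gamma-\rho^2/2)$. Then $\xi\varepsilon\le1/n$, and
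$$\pi(\hat\jmath;r)-o(1)\le\mathbb Q_j(j^*=j)\le\xi(\gamma+\varepsilon)+\mathrm E_{\mathbb Q_j}(1-\xi/L_j)_+ .$$
The last integrand is a monotone function of $\log L_j$ with values in $[0,1]$, and the convergence in Lemma 4.2 holds in Kolmogorov distance. So, with $Z\sim N(0,1)$, the right side equals
$$\xi\gamma+\mathrm E\big(1-\xi e^{-\rho^2/2-\rho Z}\big)_++o(1)=\Phi(\rho-z_\gamma)+o(1).\qquad\square$$

**Corollary 4.1.** *Assume B1, B3 and $(\log k)^2=o(h)$.*

(i) *A uniformly consistent rule on $\mathcal P(r)$ exists if and only if $r-\sqrt{2\log k}\to\infty$. In that case $\hat\jmath_{\mathrm T}$ is such a rule when $\alpha\to0$ slowly enough.*

(ii) *If $k\to\infty$, then $\sup_{\hat\jmath}\pi(\hat\jmath;r)=\Phi(r-\sqrt{2\log k})+o(1)$. This is attained by $\hat\jmath_{\mathrm T}$ with $\alpha=1/\log k$.*

*Proof.* Sufficiency in (i) follows from Theorem 3.1 and $z_\gamma\le\sqrt{2\log k}+\sqrt{2\log(1/\alpha)}$. Conversely, a uniformly consistent rule satisfies (4.1) for some $\alpha\to0$ with $\alpha\ge1/h$. Then B2 holds, and Theorem 4.1 forces $r-z_\gamma\to\infty$. Eventually $z_\gamma\ge z_{1/k}\ge\sqrt{2\log k}-O(1)$, which proves necessity.

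For (ii), use Theorem 4.1 with $\alpha=1$ and Theorem 3.1 with $\alpha=1/\log k$. In both cases $z_\gamma=\sqrt{2\log k}+o(1)$. □

Thus, under (1.3) with $d>0$ and fixed $k$, uniform consistency on $\mathcal Q(l_n)$ is possible exactly when $l_n/\sqrt n\to\infty$, whether or not $c+d<1$. The next result shows how far $p$ can be increased.

**Corollary 4.2.** *Let $k$ be fixed and $q/n\to d\in(0,1)$.*

(i) *If $(n-p)/\sqrt n\to\infty$, then for every $\delta>0$ the trace criterion, with a suitable $\alpha$, is uniformly consistent on $\mathcal Q(n\delta)$.*

(ii) *If $n-p\le M\sqrt n$ for a constant $M>0$, where $p>n$ is allowed, then no rule is uniformly consistent on $\mathcal Q(l_n)$, however fast $l_n$ grows.*

*Proof.* In (i), $\rho_2(n\delta)\to\infty$ and $\mathcal Q(n\delta)\subset\mathcal P(\rho_2(n\delta))$, so Corollary 4.1 applies.

For (ii), put $p'=\lfloor n-M\sqrt n\rfloor\le p$. In the canonical form, appending $p-p'$ independent standard normal columns changes neither $j_0$ nor $\lambda$. So a uniformly consistent rule would yield one for dimension $p'$ and $k=2$. In that problem $h\to\infty$, $\mathcal Q(l_n)=\mathcal P(\rho_2(l_n))$ and $\rho_2(l_n)<\rho_2(\infty)=O(1)$. This contradicts Corollary 4.1(i). □

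## 5 Inefficiency of AIC-type criteria

In this section we assume $p+q\le n$, so that the MLEs exist. A *likelihood ratio rule* is one that depends on the data only through
$$f_j=1-|\hat{\boldsymbol\Sigma}_j|/|\hat{\boldsymbol\Sigma}_{j-1}|,\qquad j=2,\dots,k.$$
This class contains AIC, BIC, every criterion that adds a nonrandom penalty to $n\log|\hat{\boldsymbol\Sigma}_j|$, and all stepwise likelihood ratio tests. Put
$$e_j=\frac{1-q/N_j}{1-q/n},\qquad h_{\mathrm L}=\min(q,\,n-p-q).$$
Then $e_2\le\dots\le e_k\le1$.

**Theorem 5.1.** *Suppose that B1 and B2 hold with $h_{\mathrm L}$ in place of $h$, and that B3 holds. Every likelihood ratio rule satisfying (4.1) has*
$$\pi(\hat\jmath;r)\le\Phi(\sqrt{e_k}\,r-z_\gamma)+o(1).$$
*The rule that tests downwards with $F$-tests of size $\gamma$ satisfies (4.1) and has*
$$\pi(\hat\jmath;r)\ge\Phi(\sqrt{e_2}\,r-z_\gamma)-\alpha+o(1).$$

*Proof.* By [5, Lemma 2.1], $|\hat{\boldsymbol\Sigma}_j|$ equals $|\mathbf W_{(j)}+\mathbf B_{(j)}|/|\mathbf W_{(j)}|$ times a factor not depending on $j$. So $1-f_j$ is the residual sum of squares of $y_j$ on $(\mathbf A,\mathbf Y_{(j)})$ divided by that of $y_j$ on $\mathbf Y_{(j)}$. Given $\mathbf Y_{(j)}$, the statistic $f_j$ is therefore noncentral $\mathrm{Beta}(q/2,(N_j-q)/2)$ with noncentrality $\|\boldsymbol\Pi_j\mu_j\|^2$.

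Let $\beta_j(l;u)$ be the power at noncentrality $l$ of the size $u$ test that rejects for large $f_j$. The family has monotone likelihood ratio. Hence this test is most powerful among tests based on $f_j$, and $\beta_j$ is increasing in $l$, and increasing and concave in $u$.

Take $\boldsymbol\Psi=\mathbf I$ in Lemma 2.1. Let $P_0$ be the law with all means zero, and let $P_{j,\lambda}$ be a law whose only nonzero mean is $\mu_j$, with $\|\mu_j\|^2=\lambda$. Under both laws:

- $\mathbf Y_{(j)}$ has the same distribution, and it determines $f_l$ for $l>j$;
- the $f_l$ with $l<j$ are independent central beta variables, independent of $(y_j,\mathbf Y_{(j)})$.

So, given $\mathbf Y_{(j)}$, the event $\{\hat\jmath=j\}$ is a randomized test based on $f_j$. Its conditional size has mean $P_0(\hat\jmath=j)$. By Jensen's inequality, for every $l$,
$$P_{j,\lambda}(\hat\jmath=j)\le\beta_j\big(l;P_0(\hat\jmath=j)\big)+P(\|\boldsymbol\Pi_j\mu_j\|^2>l). \tag{5.1}$$

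Here $\|\boldsymbol\Pi_j\mu_j\|^2$ is distributed as $\lambda b$, with $b$ as in Lemma 3.1. With probability tending to 1 it lies between the values $l_\pm=\lambda(N_j/n)(1\pm N_j^{-1/3})$. Lemma 3.1, with both $n$ and $N$ replaced by $N_j$, gives
$$\beta_j(l;\gamma)=\Phi\Big(\sqrt{\frac{N_j(N_j-q)}{2q}}\,\frac{l}{N_j+l}-z_\gamma\Big)+o(1).$$
At $l=\lambda N_j/n$ the shift in this formula is $\sqrt{e_j}\,\rho_j(\lambda)$. Passing to $l_\pm$ changes it by a relative amount of at most $N_j^{-1/3}$. If the shift is at most $h_{\mathrm L}^{1/4}$, the change is $o(1)$. Otherwise all these powers tend to 1. Hence
$$\beta_j(l_\pm;\gamma)=\Phi(\sqrt{e_j}\,\rho_j(\lambda)-z_\gamma)+o(1). \tag{5.2}$$

By (4.1), some $j\ge2$ has $P_0(\hat\jmath=j)\le\gamma$. Choose $\lambda$ with $\rho_j(\lambda)=r$. Then (5.1) at $l_+$ and (5.2) give the upper bound. For the downward $F$-tests, overspecification has probability at most $\alpha$, and (5.2) at $j=j_0$ and $l_-$ gives the lower bound. □

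Under (1.3) with $c+d<1$ and $k=o(n)$, both $e_2$ and $e_k$ tend to
$$e(c,d)=\frac{1-c-d}{(1-c)(1-d)}=1-\frac{cd}{(1-c)(1-d)} .$$
We call this squared ratio of shifts the efficiency. It is $3/4$ at $c=d=1/3$ and $5/9$ at $c=d=2/5$. It equals 1 when $c=0$ or $d=0$, so the loss does not appear in the frameworks of [5], [7] and [15].

**Corollary 5.1.** *Assume (1.3) with $d>0$, and let $k\to\infty$, $k=o(n)$ and $0<\varepsilon<1$. Put*
$$\lambda^*=\frac{2}{1-c}\sqrt{\frac{d\,n\log k}{1-d}} .$$
*The trace criterion with $\alpha=1/\log k$ is uniformly consistent on $\mathcal Q((1+\varepsilon)\lambda^*)$. On $\mathcal Q((1-\varepsilon)\lambda^*)$, the worst-case probability of correct selection tends to 0 for every rule. If $c+d<1$, the corresponding threshold for likelihood ratio rules is $\lambda^*/\sqrt{e(c,d)}$.*

*Proof.* For fixed $x>0$ we have $\rho_j(x\lambda^*)=\{x+o(1)\}\sqrt{2\log k}$ uniformly in $j$. Apply Corollary 4.1(ii), and Theorem 5.1 with $\alpha=1$ and $\alpha=1/\log k$. □

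## 6 Rate of overspecification

In this section we take the noncentrality to be at least of order $n$, as in [5]. Many rules are then consistent, and we compare them by how rarely they overspecify. Call $x>0$ an *attainable rate* if some rule is uniformly consistent on $\mathcal Q(n\delta)$ and satisfies, for all large $n$,
$$\sup_{\mathcal Q(n\delta)}P(\hat\jmath>j_0)\le e^{-nx}.$$

Assume (1.3) with $d>0$ and fixed $k$, and put $a=1-c$. We use the following result (Wachter [18], Collins [4]). When $\boldsymbol\Pi_j$ is uniformly distributed, the empirical distribution of the eigenvalues of $\mathbf D_j$ converges weakly in probability to a distribution $F$ with mean $d$. It has mass $(a-d)_+/a$ at 0, mass $(d-c)_+/a$ at 1, and density
$$\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi a\,x(1-x)}\quad\text{on }(x_-,x_+),\qquad x_\pm=\big\{\sqrt{a(1-d)}\pm\sqrt{cd}\big\}^2 .$$
Define
$$\mathcal I(\delta)=\frac a2\Big\{\log(1+\delta)-\int\log\Big(1+\frac{\delta x}{d}\Big)dF(x)\Big\},$$
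$$\mathcal I_{\mathrm L}(\delta)=\frac a2\log(1+\delta)-\frac d2\log\Big(1+\frac{\delta a}{d}\Big).$$
Jensen's inequality shows that $\mathcal I(\delta)>0$.

**Theorem 6.1.** *Assume (1.3) with $d>0$, and let $k$ and $\delta>0$ be fixed.*

(i) *The supremum of the attainable rates is $\mathcal I(\delta)$.*

(ii) *If $c+d<1$, the supremum for likelihood ratio rules is $\mathcal I_{\mathrm L}(\delta)$. If also $c>0$, then $\mathcal I_{\mathrm L}(\delta)<\mathcal I(\delta)$.*

*Proof. Upper bound in (i).* Take $\delta'>\delta$, $\tau_2=\delta'/d_n$ and $\varepsilon=e^{-n^2}$ in Lemma 4.1. For a uniformly consistent rule, $\mathbb Q_2(j^*=2)\to1$. In (4.2), $\|\boldsymbol\Delta\|$ is bounded, $\operatorname{tr}\boldsymbol\Delta=o_p(n)$, and $\mathbf I+\boldsymbol\Delta=(\mathbf I+\tau_2\mathbf D_2)/(1+\delta')$. Hence $n^{-1}\log L_2\to\mathcal I(\delta')$ in $\mathbb Q_2$-probability. For $x>\mathcal I(\delta')$,
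$$1-o(1)\le\mathbb Q_2(j^*=2,\ L_2\le e^{nx})\le e^{nx}\,\mathbb Q_1(j^*=2).$$
By Lemma 4.1, no rate larger than $x$ is attainable. Let $x\downarrow\mathcal I(\delta')$ and then $\delta'\downarrow\delta$.

*Lower bound in (i).* Put $\tau=\delta/d_n$ and $u_j=\mathbf O_j'v_j/\|v_j\|$, now computed from the data. Define
$$L_j^*=|\mathbf I+\tau\mathbf D_j|^{-1/2}\{u_j'(\mathbf I+\tau\mathbf D_j)^{-1}u_j\}^{-N_j/2}.$$
This is the density of the direction of a $N(0,\mathbf I+\tau\mathbf D_j)$ vector with respect to the uniform law, as used in the invariant tests of King [11]. For $j>j_0$, the vector $u_j$ is conditionally uniform, so $\mathrm EL_j^*=1$.

Fix $0<x<\mathcal I(\delta)$. Select the largest $j\ge2$ with $L^*_j>e^{nx}$, or 1 if there is none. By Markov's inequality, overspecification has probability at most $(k-1)e^{-nx}$. It remains to show that $L_{j_0}^*>e^{nx}$ with probability tending to 1, uniformly in $\lambda\ge n\delta$.

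Let $j=j_0\ge2$ and $\eta=\lambda/(n+\lambda)$. Rotations preserving $\mathcal R[\mathbf A]$ leave $L_j^*$ unchanged. So we may take $\mu_j=\sqrt\lambda\,g/\|g\|$ with an independent $g\sim N_n(0,\mathbf P_{\mathbf A})$. Replacing $\|g\|$ by $\sqrt q$ changes $\tilde y_j/\sqrt{n+\lambda}$ by $O_p(q^{-1/2})$ in norm. The resulting vector is normal with covariance matrix $\{(1-\eta)\mathbf I+\eta\mathbf P_{\mathbf A}/d_n\}/n$, whose norm is $O(1/n)$.

Consequently, for any symmetric $\mathbf G$ determined by $\mathbf Y_{(j)}$ with $\|\mathbf G\|\le1$,
$$\frac{\tilde y_j'\mathbf O_j\mathbf G\mathbf O_j'\tilde y_j}{n+\lambda}=\frac1n\operatorname{tr}\mathbf G\Big\{(1-\eta)\mathbf I+\frac{\eta}{d_n}\mathbf D_j\Big\}+O_p(n^{-1/2}).$$
Taking $\mathbf G=\mathbf I$ and $\mathbf G=(\mathbf I+\tau\mathbf D_j)^{-1}$, we get
$$u_j'(\mathbf I+\tau\mathbf D_j)^{-1}u_j=(1-\eta)g_0+\eta g_1+o_p(1),$$
where
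$$g_0=\int\frac{d}{d+\delta s}\,dF(s),\qquad g_1=\int\frac{s}{d+\delta s}\,dF(s).$$
We have $g_0+\delta g_1=1$, and Jensen's inequality gives $g_0\ge(1+\delta)^{-1}\ge g_1$. Since $\eta\ge\delta/(1+\delta)$, it follows that $(1-\eta)g_0+\eta g_1\le(1+\delta)^{-1}$. Therefore $n^{-1}\log L_j^*\ge\mathcal I(\delta)+o_p(1)$, as required.

*Proof of (ii).* Put $\psi(s)=(d/a+s)/(1+s)$. At noncentrality $N_js$, the beta statistic of Section 5 converges in probability to $\psi(s)$. Lemma 2.2(iii), with $N_j$ in place of $n$, gives
$$\log P_0(f_j>\psi(s))=-n\mathcal I_{\mathrm L}(s)+o(n). \tag{6.1}$$
Let $\delta<s<s'$. For a uniformly consistent likelihood ratio rule, (5.1) with $\lambda=n\delta$ and $l=N_2s$ shows that $\beta_2(N_2s;P_0(\hat\jmath=2))\to1$. The critical value of this test is therefore eventually below $\psi(s')$. By (6.1), the rate is at most $\mathcal I_{\mathrm L}(s')$.

Conversely, for $0<s<\delta$, testing downwards with critical value $\psi(s)$ is uniformly consistent on $\mathcal Q(n\delta)$. By (6.1), it attains every rate below $\mathcal I_{\mathrm L}(s)$. Letting $s,s'\to\delta$ proves the first claim.

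Finally, if $0<c<1-d$, then $F$ is a mixture of the point mass at 0, with weight $1-d/a$, and a nondegenerate distribution with mean $a$. Strict concavity gives
$$a\int\log(1+\delta x/d)\,dF(x)<d\log(1+\delta a/d),$$
that is, $\mathcal I_{\mathrm L}(\delta)<\mathcal I(\delta)$. □

The statistic $L_j^*$ has a simple form. Put $\omega=1/(1+\tau)$ and
$$\Lambda_j(\omega)=\frac{|\mathbf W_{(j)}+\omega\mathbf B_{(j)}|}{|\mathbf W_{(j)}+\mathbf B_{(j)}|}.$$
The partitioned inverse formulas for $\mathbf I+\tau\mathbf P_{\mathbf A}$ give $|\mathbf I+\tau\mathbf D_j|=\omega^{-q}\Lambda_j$ and $u_j'(\mathbf I+\tau\mathbf D_j)^{-1}u_j=\Lambda_{j-1}/\Lambda_j$. Hence
$$L_j^*=\omega^{q/2}\,\Lambda_j(\omega)^{(N_j-1)/2}\,\Lambda_{j-1}(\omega)^{-N_j/2}.$$
The AIC is built from Wilks' statistic $\Lambda_j(0)$, which corresponds to $\delta=\infty$. The trace criterion is built from $\Lambda_j'(1)=\mathrm{PT}_j$, which corresponds to $\delta\to0$.

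## 7 Concluding remarks

Under B1–B3 we have found the minimax limit for selecting the degree in the normal growth curve model, together with a criterion that attains it as $\alpha\to0$. The comparison with the AIC has a simple explanation. After adjustment for the higher-order components, the signal tends to lie along the eigenvectors of $\mathbf D_j$ with large eigenvalues. The likelihood ratio gives equal weight to all directions with a nonzero eigenvalue. When both $p$ and $q$ are of order $n$, these eigenvalues remain spread out, and ignoring them loses information. When $q\ge N_j$ they are all nonzero, so equal weighting retains nothing.

The optimality statements concern the worst case over an unrestricted $\boldsymbol\Sigma$. A known covariance structure may allow selection beyond the boundary of Corollary 4.2. The criteria MAIC and $C_p$ use statistics other than the $f_j$, so they are covered by Theorem 4.1 and Theorem 6.1(i), but not by the bounds for likelihood ratio rules. The rule in Section 6 uses the lower bound $\delta$, whereas the trace criterion needs only a level. Nonnormal errors, non-nested candidate models and a numerical study of small samples are not treated here.
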